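\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\phi}{\varphi}
\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Factorisation of the saddlepoint approximation over sample paths characterises affine processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
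\maketitle

\begin{abstract}
Goodman showed that for recursively compounded processes, such as branching processes with immigration, the saddlepoint approximation for a whole sample path is the product of the saddlepoint approximations for its transitions. We determine exactly which dynamics have this property. Let
\[
X_n=\xi_n+R_n(X_1,\dotsc,X_{n-1}),\qquad n=1,\dotsc,N,
\]
where the $\xi_n$ are independent immigration terms and the $R_n$ are general random mechanisms, in any dimensions, with exponential moments and weakly continuous laws. We prove that the factorisation holds for all immigration laws if and only if the cumulant generating function of each $R_n(x)$ is affine in the history $x$.

Both implications hold in a stronger form. For affine processes, which strictly include the recursively compounded ones, the saddlepoint expansion factors to every order. Conversely, the dynamics must be affine as soon as the first-order approximation has any product form at all in the immigration laws, even if immigration is required to be arbitrarily rare. An example shows that the converse fails if the immigration is held fixed.
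\end{abstract}

\section{Introduction}

Let $X$ be a random column vector in $\R^d$. For row vectors $s$, write $M_X(s)=\E(e^{sX})$ and $K_X(s)=\log M_X(s)$ for its moment generating function (MGF) and cumulant generating function (CGF), and let $\Theta_X$ be the interior of the set where they are finite. The \emph{saddlepoint approximation} \cite{Daniels,Butler} to the density or mass function of $X$ is
\begin{equation}\label{SPA}
\hat f_X(x)=\frac{\exp(K_X(\hat s)-\hat s x)}{\sqrt{\det(2\pi K_X''(\hat s))}},
\qquad\text{where } K_X'(\hat s)=x .
\end{equation}
We say that $\hat f_X(x)$ is \emph{defined} if such a saddlepoint $\hat s\in\Theta_X$ exists and $K_X''(\hat s)$ is non-singular.

Formula \eqref{SPA} is the first term of an expansion; see \cite[Chapter~6]{McCullagh}. Let $W$ be a centred Gaussian vector with covariance $K_X''(\hat s)^{-1}$. The correction terms $b_j=b_j(X;x)$ are given by the identity of formal power series
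\begin{equation}\label{Corrections}
\exp\Bigl(\sum_{j\ge1}b_j\eta^j\Bigr)
=\E\exp\Bigl(\sum_{r\ge3}\frac{\mathrm{i}^r\eta^{r/2-1}}{r!}\,K_X^{(r)}(\hat s)[W,\dotsc,W]\Bigr),
\end{equation}
in which half-integer powers of $\eta$ vanish by symmetry. For instance, if $d=1$ and $\kappa_r=K_X^{(r)}(\hat s)$, then $b_1=\kappa_4/(8\kappa_2^2)-5\kappa_3^2/(24\kappa_2^3)$. The approximation with $J$ corrections is
\[
\hat f^{[J]}_X(x)=\hat f_X(x)\exp(b_1+\dotsb+b_J),\qquad \hat f_X^{[0]}=\hat f_X .
\]

When $X=(X_1,\dotsc,X_N)$ is the path of a process, one can apply \eqref{SPA} once to the whole vector, or apply it to each transition and multiply. Goodman \cite[Theorem~3]{Goodman} proved that the answers agree for \emph{recursively compounded} processes. In such a process, $X_n$ is the sum of an arbitrary immigration term $\xi_n$ and independent contributions from the coordinates of the past. Each coordinate acts as the number of terms in an i.i.d.\ sum, as the time parameter of a L\'evy process, or as the coefficient of a deterministic shift.

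\begin{example}[Population-size-dependent branching]\label{ex:Poisson}
Fix $X_0$ and $N\ge2$, and consider the chain on $\Z_+$ given by
\[
X_n=\xi_n+\mathrm{Poisson}(\mu(X_{n-1})),\qquad 0\le\mu(x)\le C(1+x).
\]
If $\mu(x)=\alpha+\beta x$, this is a Galton--Watson process with immigration, and by \cite{Goodman} the two approximations agree whatever the laws of the $\xi_n$. Both approximations also make sense for a nonlinear $\mu$, such as $\mu(x)=\alpha x/(1+\beta x)$. Our results show that they agree for all immigration laws \emph{only} when $\mu$ is affine, and that in that case all their higher-order corrections agree too.
\end{example}

We prove the same equivalence for general transition laws, in any dimension and with dependence on the whole past.

\section{Main results}

\subsection{Affine processes and reproduction mechanisms}

Throughout, $X_n$ has values in $\R^{d_n}$, and we write $x_{<n}=(x_1,\dotsc,x_{n-1})$ and $x_{\le n}=(x_1,\dotsc,x_n)$. The conditional law of $X_n$ given $X_{<n}=x$ is that of a random vector $Q_n(x)$. Any initial value $x_0$ is fixed and omitted from the notation; the transitions may depend on it in an arbitrary way.

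\begin{definition}\label{d:Affine}
A family of random vectors $(Q(x))_{x\in\cH}$, $\cH\subset\R^p$, is \emph{affine} if there are a real-valued function $\phi$ and a row-vector-valued function $g$, defined on a non-empty open set, such that on this set
\begin{equation}\label{Affine}
K_{Q(x)}(t)=\phi(t)+g(t)x\qquad\text{for all }x\in\cH .
\end{equation}
A process is \emph{affine}, with history sets $\cH_2,\dotsc,\cH_N$, if for each $n\ge2$ we have $X_{<n}\in\cH_n$ almost surely and the family $(Q_n(x))_{x\in\cH_n}$ is affine.
\end{definition}

This class is well known. In time series it appears as the compound autoregressive models of Darolles, Gourieroux and Jasiak \cite{DGJ}. In natural exponential families, \eqref{Affine} is the condition for a \emph{cut}; other characterisations of cuts are given in \cite{BNK,BLP}. A recursively compounded process is affine by \cite[(3.4)]{Goodman}, provided the ingredients of each step have MGFs that are finite on a common open set.

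The identity of \cite{Goodman} holds for every choice of the immigration terms. To state a converse, we keep these terms and replace the compound sums by general random vectors. Let $S_n\subset\R^{d_n}$ be a closed set that contains $0$, is closed under addition, and spans $\R^{d_n}$. Products of copies of $\Z_+$, $\Z$, $[0,\infty)$ and $\R$ are examples, as is the cone of positive semidefinite matrices.

\begin{definition}\label{d:Mechanism}
A \emph{reproduction mechanism} consists of $S_n$-valued random vectors $R_n(x)$, for $1\le n\le N$ and $x\in S_1\times\dotsb\times S_{n-1}$, whose laws are weakly continuous in $x$. Given \emph{immigration laws} $\lambda=(\lambda_1,\dotsc,\lambda_N)$ on $S_1,\dotsc,S_N$, it generates the process with transitions
\[
Q_n(x)=\xi_n+R_n(x),\qquad \xi_n\sim\lambda_n\text{ independent of }R_n(x).
\]
We require that $0\in\Theta_{X_{\le N}}$ whenever all the $\lambda_n$ are point masses.

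A path $x_{\le n}$ is \emph{accessible} if $x_m\in S_m+\supp R_m(x_{<m})$ for all $m\le n$. The set of such paths is denoted by $\cA_n$. An immigration law $\lambda_n$ is \emph{$\epsilon$-rare} if it has finite support and $\lambda_n(\{0\})>1-\epsilon$.
\end{definition}

Weak continuity is automatic on discrete state spaces.

\subsection{Main results: sample path probabilities}

The first result extends the factorisation to all affine processes and all orders.

\begin{theorem}\label{T:Factor}
Let $(X_1,\dotsc,X_N)$ be an affine process, and let $x_{\le N}$ satisfy $x_{<n}\in\cH_n$ for $2\le n\le N$. Then, for every $J\ge0$,
\begin{equation}\label{Factor}
\hat f^{[J]}_{X_1,\dotsc,X_N}(x_1,\dotsc,x_N)=\prod_{n=1}^N\hat f^{[J]}_{Q_n(x_{<n})}(x_n).
\end{equation}
The left-hand side is defined if and only if all factors on the right are defined.
\end{theorem}

The second result, which is the main one, shows that the class cannot be enlarged. A superscript $\lambda$ indicates the immigration laws.

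\begin{theorem}\label{T:Char}
For a reproduction mechanism, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{a} For each $n$, the family $(R_n(x))_{x\in\cA_{n-1}}$ satisfies \eqref{Affine} on a neighbourhood of $t=0$.
\item\label{b} For all immigration laws with $0\in\Theta_{\xi_n}$, all accessible paths and all $J\ge0$, the two sides of \eqref{Factor} are either both undefined or equal.
\item\label{c} For some $\epsilon>0$, the assertion of \ref{b} holds for $J=0$ and all $\epsilon$-rare immigration laws.
\item\label{d} For some $\epsilon>0$ there are functions $\Phi_1,\dotsc,\Phi_N$ such that
\begin{equation}\label{AnyProduct}
\hat f^{\lambda}_{X_1,\dotsc,X_N}(x)=\prod_{n=1}^N\Phi_n(\lambda_n;x)
\end{equation}
for all $x\in\cA_N$ and all $\epsilon$-rare immigration laws for which the left-hand side is defined.
\end{enumerate}
\end{theorem}

\begin{remark}
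In \ref{d} the factors need not be saddlepoint approximations, and each may depend on the entire path. The exact likelihood of a path has the form \eqref{AnyProduct} for every mechanism. Thus the saddlepoint likelihood separates the immigration laws, as the exact likelihood does, precisely when the mechanism is affine.
\end{remark}

\subsection{Examples}

The first two examples are affine but not recursively compounded.

\begin{example}
In the Wishart autoregression of Gourieroux, Jasiak and Sufana \cite{GJS}, the states are positive semidefinite $q\times q$ matrices. A basic case is $Q_n(x)=(x^{1/2}+Z)(x^{1/2}+Z)^T$, where $x$ is the previous state and $Z$ is a $q\times q$ matrix of independent standard normal variables. For small symmetric $t$,
\[
\log\E\, e^{\tr(tQ_n(x))}=-\tfrac q2\log\det(I-2t)+\tr\bigl(t(I-2t)^{-1}x\bigr),
\]
so Theorem~\ref{T:Factor} applies.

For $q\ge2$ the process is not recursively compounded in any linear coordinates. Indeed, the variance of $\tr(tQ_n(x))$ is $2q\tr(t^2)+4\tr(t^2x)$. Under recursive compounding, the last term would be a non-negative combination of those coordinates of $x$ that are non-negative on the cone. Since $t^2$ is an arbitrary positive semidefinite matrix, the cone of such matrices would be finitely generated, which it is not.
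\end{example}

\begin{example}
Let $\psi(z)=(10+10z-z^2+10z^3+10z^4)/39$. The coefficients of $(39\psi)^2$ are $100,200,80,180,401,180,80,200,100$, so those of $(39\psi)^3$ are at least $800-401$. Hence $\psi^{x+2}$ is a probability generating function for every $x\in\Z_+$. The Markov chain with these transition laws is affine, with $g(t)=\log\psi(e^t)$. It is not recursively compounded, because its offspring generating function would have to be $\psi$, which has a negative coefficient.
\end{example}

\begin{example}
Oketch, Fewster and Goodman \cite{OFG1,OFG2} estimate the gap between the saddlepoint and exact maximum likelihood estimates by a diagnostic built from $\log\hat f$ and $b_1$. For the birth-and-death model of \cite{DHK}, they compute it from the one-step laws \cite[Section~3.4]{OFG1}. Theorem~\ref{T:Factor} with $J=0,1$ shows that the joint CGF of the path gives the same diagnostic. More generally, for a scalar affine process every multivariate correction $b_j$ is a sum of $N$ univariate ones.
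\end{example}

\begin{example}[The immigration must be allowed to vary]
Take $N=3$ and $S_n=\Z_+$, and let $R_1$ and $R_2(x_1)$ be uniform on $\{0,1,2\}$. Put $u(x_1,x_2)=(x_1-1)(3(x_2-1)^2-2)$ on $\{0,1,2\}^2$, and $u=0$ elsewhere. Let $R_3(x_1,x_2)$ be Poisson$(1)$ with probability $(2+u)/4$ and Poisson$(2)$ otherwise. Its mean is $3/2-u/4$, so the mechanism is not affine.

Nevertheless, without immigration, \eqref{Factor} holds with $J=0$ on all accessible paths. Both sides are undefined unless $x_1=x_2=1$ and $x_3>0$, and $u(1,1)=0$. Compare the process with the one in which $u$ is replaced by $0$, whose coordinates are independent. Since $u(X_1,X_2)$ is orthogonal to all polynomials of degree at most $2$ in $(X_1,X_2)$, the two joint CGFs have the same value, gradient and Hessian at every point $(0,0,s_3)$. The saddlepoint for $(1,1,x_3)$ has this form, so the two processes have the same approximation there.
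\end{example}

\section{Proofs}

Theorem~\ref{T:Factor} rests on the change of variables in the first proof of \cite{Goodman}, which also appears as the passage between conditional and unconditional parameters in aster models \cite{GWS}. We add an analysis of domains, and obtain all orders at once from a Laplace integral. For the converse we differentiate \eqref{AnyProduct} with respect to the immigration laws, and exploit the linear independence of exponentials.

\subsection{Conventions and standard facts}

Random vectors and gradients are columns, and arguments of CGFs are rows. A random vector is \emph{non-degenerate} if it is not concentrated on an affine hyperplane.

The function $K_X$ is convex, and analytic on $\Theta_X$. Its gradient and Hessian at $s$ are the mean and covariance of the law of $X$ tilted by $e^{sx}$. Consequently, if $\hat f_X(x)$ is defined, then $X$ is non-degenerate, the saddlepoint is unique, and $x$ is interior to the convex hull of any set that contains $X$ almost surely.

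We use two classical facts about Laplace transforms of positive measures \cite{Widder}. A measure is determined by its transform on any open set where the transform is finite. In one dimension, the transform has no analytic continuation across a finite endpoint of its interval of convergence (Landau's theorem).

\begin{lemma}\label{L:Laplace}
Suppose $\hat f_X(x)$ is defined. Let $\Psi(s)=K_X(s)-sx$, and let $V\subset\Theta_X$ be a compact neighbourhood of $\hat s$. As $\eta\searrow0$, there is an asymptotic expansion
\[
\log\int_V e^{-\Psi(s)/\eta}\,ds\sim-\frac{\Psi(\hat s)}{\eta}+\frac d2\log(2\pi\eta)-\frac12\log\det K_X''(\hat s)+\sum_{j\ge1}b_j(X;x)(-\eta)^j .
\]
\end{lemma}

\begin{proof}
The point $\hat s$ is the unique minimiser of $\Psi$ and is non-degenerate, so Laplace's method applies. Substituting $s=\hat s+\sqrt\eta\,w$ gives the first three terms, plus the logarithm of the right-hand side of \eqref{Corrections} with each $\mathrm{i}^r$ replaced by $-1$. A product of $k$ terms of total degree $2l$ in $W$ has order $\eta^{l-k}$. Its sign is $(-1)^l$ in \eqref{Corrections} and $(-1)^k$ here. The replacement therefore changes $\eta$ into $-\eta$.
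\end{proof}

\subsection{The CGFs of an affine family}

The entries of $g$ in \eqref{Affine} need not be CGFs, so their singularities might conceivably cancel for particular $x$. The next lemma excludes this. Part~(ii) is a version of Linnik's theorem on $\alpha$-decompositions \cite{LO}, for which we include a short proof.

\begin{lemma}\label{L:Domain}
Let $(Q(x))_{x\in\cH}$ be affine, where $\cH$ affinely spans $\R^p$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $U=\bigcap_i\Theta_{Q(z_i)}$ is the same for all finite affinely spanning sets $\{z_i\}\subset\cH$. The functions $\phi,g$ extend analytically to $U$, and \eqref{Affine} holds on $U$.
\item If $x\in\cH$ is interior to the convex hull of $\cH$, then $\Theta_{Q(x)}=U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\{z_i\}$. The set $U$ is open and convex, and contains the open set $U_0$ of Definition~\ref{d:Affine}. On $U_0$, the function $\phi$ and the entries of $g$ are fixed linear combinations of the $K_{Q(z_i)}$, so they extend analytically to $U$. Let $x\in\cH$, and take any line through a point $t_0\in U_0$. Near $t_0$, the function $M_{Q(x)}$ agrees with $e^{\phi+gx}$, which is analytic on the part of the line lying in $U$. By Landau's theorem, $M_{Q(x)}$ is finite and equal to $e^{\phi+gx}$ on all of that part. Thus \eqref{Affine} holds on $U$. In particular $U\subset\Theta_{Q(x)}$ for every $x\in\cH$, so $U$ does not depend on $\{z_i\}$.

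(ii) Write $x$ as a convex combination $\sum_i\alpha_iz_i$ of finitely many affinely spanning points of $\cH$, with $\alpha=\min_i\alpha_i>0$. If $\Theta_{Q(x)}\neq U$, then $\Theta_{Q(x)}$ contains a boundary point $t^*$ of $U$. For $t\in U$ near $t^*$ and a unit row vector $v$, set
\[
A_i(u)=\frac{M_{Q(z_i)}(t+uv)\,M_{Q(z_i)}(t-uv)}{M_{Q(z_i)}(t)^2}-1 .
\]
Then $1+A_i$ is the MGF of a symmetric random variable, namely the difference of two independent copies of $vQ(z_i)$ under the law tilted by $t$. So the Taylor series of $A_i$ has non-negative coefficients and no constant term. With $w_i=\alpha_i/\alpha\ge1$, \eqref{Affine} gives
\[
\sum_iw_i\log(1+A_i(u))=\alpha^{-1}\bigl[K_{Q(x)}(t+uv)+K_{Q(x)}(t-uv)-2K_{Q(x)}(t)\bigr].
\]
Since $K_{Q(x)}$ is analytic near $t^*$, Cauchy's estimates bound the coefficient of $u^j$ on the right by $C^j$, with $C$ independent of $t$ and $v$.

Let $A=\sum_iw_iA_i$, and write $\ll$ for coefficientwise domination. Expanding the logarithms and using $\sum_iw_iA_i^j\ll A^j$, we get
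\[
A\ll\frac{Cu}{1-Cu}+\frac{A^2}{1-A}.
\]
The coefficient of $u^j$ on the right is a non-decreasing function of the coefficients of $A$ of order less than $j$. By induction $A\ll\bar A$, where $\bar A$ solves the corresponding equation with $\bar A(0)=0$. By the implicit function theorem, $\bar A$ converges for $|u|<\rho$, where $\rho>0$ depends only on $C$. Hence so does each $A_i$, and by monotone convergence the corresponding MGFs are finite for $|u|<\rho$. It follows that $U$ contains the open ball of radius $\rho$ about $t$. For $t$ close to $t^*$ this gives $t^*\in U$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{T:Factor}}

Write $X=X_{<N}$, $Y=X_N$, $Q=Q_N$, $x=x_{<N}$ and $y=x_N$. By induction on $N$, it suffices to show that
\begin{equation}\label{TwoBlocks}
\hat f^{[J]}_{X,Y}(x,y)=\hat f^{[J]}_X(x)\,\hat f^{[J]}_{Q(x)}(y),
\end{equation}
with either side defined when the other is. If $X$ is degenerate, neither side is defined. Otherwise $\cH_N$ is affinely spanning, and we take $U$, $\phi$ and $g$ from Lemma~\ref{L:Domain}. Conditioning on $X$ gives
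\begin{equation}\label{JointCGF}
K_{X,Y}(s,t)=\phi(t)+K_X(s+g(t)),\qquad t\in U .
\end{equation}

Suppose $(s,t)\in\Theta_{X,Y}$. Then $M_{X,Y}(s,t')<\infty$ for the vertices $t'$ of a small simplex around $t$, so $t\in\Theta_{Q(z)}$ for almost every value $z$ of $X$. These values affinely span, so $t\in U$. Therefore
\[
T(s,t)=(s+g(t),t)
\]
is a diffeomorphism from $\Theta_{X,Y}$ onto $\Theta_X\times U$. Its Jacobian determinant is $1$. With $\sigma=s+g(t)$, \eqref{Affine} and \eqref{JointCGF} give
\begin{equation}\label{Split}
K_{X,Y}(s,t)-sx-ty=\bigl[K_X(\sigma)-\sigma x\bigr]+\bigl[K_{Q(x)}(t)-ty\bigr].
\end{equation}

Diffeomorphisms preserve non-degenerate critical points. So $\hat f_{X,Y}(x,y)$ is defined if and only if $\hat f_X(x)$ is defined and the second bracket has a non-degenerate critical point in $U$. When $\hat f_X(x)$ is defined, $x$ is interior to the convex hull of $\cH_N$, and $U=\Theta_{Q(x)}$ by Lemma~\ref{L:Domain}(ii). Hence the two sides of \eqref{TwoBlocks} are defined together.

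When they are defined, choose compact neighbourhoods $V_1\subset\Theta_X$ and $V_2\subset U$ of the two saddlepoints on the right. By \eqref{Split} and $\det T'=1$, the integral in Lemma~\ref{L:Laplace} for $(X,Y)$ over $T^{-1}(V_1\times V_2)$ equals, for every $\eta>0$, the product of the integrals for $X$ over $V_1$ and for $Q(x)$ over $V_2$. Comparing the asymptotic expansions of the logarithms shows that the exponents, the log-determinants and each of the $b_j$ are additive. This proves \eqref{TwoBlocks}.\qed

\subsection{Proof of Theorem~\ref{T:Char}}

We begin with notation. For each $m$, fix a basis $e_{m,1},\dotsc,e_{m,d_m}$ of $\R^{d_m}$ contained in $S_m$, and put
\[
\Gamma_m(r)=\Bigl\{\sum_lj_le_{m,l}:j_l\in\{0,\dotsc,r\}\Bigr\}\subset S_m,
\qquad
C_m=\Bigl\{\sum_lc_le_{m,l}:c_l>0\Bigr\}.
\]
We record three elementary observations.

\begin{enumerate}[label=(O\arabic*)]
\item\label{O1} Under any immigration laws, $X_{\le n}\in\cA_n$ almost surely. Conversely, if $x_m\in a_m+\supp R_m(x_{<m})$ with $a_m\in S_m$ for all $m\le n$, then $x_{\le n}$ lies in the support of $X_{\le n}$ under the deterministic immigration $\xi_m=a_m$. This follows by induction, because the probability that $R_m(x)$ lies in a given open set is lower semicontinuous in $x$.

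\item\label{O2} Let $x_{<m}$ be accessible, $c\in\R^{d_m}$ and $r\ge1$. The set of $x_m\in c+C_m$ for which $x_{\le m}$ is accessible contains a translate of $\Gamma_m(r)$. Indeed, take $z+j\sum_le_{m,l}+\Gamma_m(r)$, with $z\in\supp R_m(x_{<m})$ and $j$ a large integer. In particular, each $\cA_n$ is affinely spanning.

\item\label{O3} Let $F\subset S_m$ be finite, $c\in C_m$ and $\epsilon>0$. For all large integers $k$, there is an $\epsilon$-rare law with mean $c$ and support exactly $F\cup\{0,ke_{m,1},\dotsc,ke_{m,d_m}\}$. To construct it, put a small mass $\delta$ at each point of $F$, so that $c-\delta\sum_{a\in F}a=\sum_lc_le_{m,l}$ still has all $c_l>0$. Then add mass $c_l/k$ at $ke_{m,l}$, and put the rest at $0$.
\end{enumerate}

Fix $\epsilon>0$. For finite sets $B_m\subset S_m$, write $\cP(B)$ for the product of the simplices of laws on the $B_m$. For $\lambda\in\cP(B)$, the MGF of the path is the mixture, with weights $\prod_m\lambda_m(a_m)$, of the MGFs under deterministic immigration $a$. It is thus a polynomial in the weights. In particular it extends to the affine hull of $\cP(B)$, so the implicit function theorem can be used at boundary points of $\cP(B)$ too.

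Call $\lambda^\circ=(\lambda^\circ_1,\dotsc,\lambda^\circ_n)$ \emph{centred at} $x$ if each $\lambda^\circ_m$ is $\epsilon$-rare and non-degenerate, and $\E_{\lambda^\circ}X_{\le n}=x$. Then $X_{\le n}$ is non-degenerate and its saddlepoint at $x$ is $0$. If $\lambda^\circ\in\cP(B)$, it follows that $\hat f^\lambda_{X_{\le n}}(x)$ is defined and smooth for $\lambda\in\cP(B)$ near $\lambda^\circ$. We shall work with the following local form of \ref{d}.

\begin{quote}
\textbf{Property $\mathsf P(n)$.} For all finite $B_1,\dotsc,B_n$, all $x\in\cA_n$ and all $\lambda^\circ\in\cP(B)$ centred at $x$, the function $\lambda\mapsto\log\hat f^\lambda_{X_{\le n}}(x)$ is, near $\lambda^\circ$ in $\cP(B)$, a sum of $n$ terms of which the $m$th depends only on $\lambda_m$.
\end{quote}

For $n\ge2$, let $X=X_{<n}$ and $Y=X_n-\xi_n$. Write $M_\lambda(s,t)$ and $K_\lambda(s,t)$ for the MGF and CGF of $(X,Y)$, which depend only on $\lambda=(\lambda_1,\dotsc,\lambda_{n-1})$. For deterministic immigration $a$ we write $M_a$ and $K_a$. Suppose that $\lambda^\circ$ is centred at $x\in\cA_{n-1}$. For $(\lambda,t)$ near $(\lambda^\circ,0)$, define $s_\lambda(t)$, $\ell_\lambda(t)$ and $L_\lambda(t)$ by
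\begin{equation}\label{Profile}
\begin{gathered}
\nabla_sK_\lambda(s_\lambda(t),t)=x,\\
\ell_\lambda(t)=K_\lambda(s_\lambda(t),t)-s_\lambda(t)x,
\qquad
L_\lambda(t)=\ell_\lambda(t)-\ell_\lambda(0).
\end{gathered}
\end{equation}
These functions are smooth in $(\lambda,t)$. The function $L_\lambda$ is the profile that underlies the double saddlepoint approximation \cite{Butler}, where it stands in for the conditional CGF $K_{R_n(x)}$. The true conditional CGF does not depend on $\lambda$, and our second property asks the same of $L_\lambda$.

\begin{quote}
\textbf{Property $\mathsf L(n)$.} For all finite $B_1,\dotsc,B_{n-1}$, all $x\in\cA_{n-1}$ and all $\lambda^\circ\in\cP(B)$ centred at $x$, we have $L_\lambda(t)=L_{\lambda^\circ}(t)$ for $(\lambda,t)$ near $(\lambda^\circ,0)$ in $\cP(B)\times\R^{d_n}$.
\end{quote}

The proof consists of a backward induction (Lemma~\ref{L:Backward}) followed by a forward induction (Lemma~\ref{L:Forward}).

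\begin{lemma}\label{L:Backward}
For $n\ge2$, property $\mathsf P(n)$ implies $\mathsf L(n)$ and $\mathsf P(n-1)$.
\end{lemma}

\begin{proof}
Let $\lambda^\circ\in\cP(B)$ be centred at $x\in\cA_{n-1}$. By \ref{O2}, choose $y$ with $(x,y)\in\cA_n$ and $y-\E_{\lambda^\circ}Y\in C_n$. By \ref{O3}, choose an $\epsilon$-rare law $\nu^\circ$ with mean $y-\E_{\lambda^\circ}Y$ whose support $B_n$ contains $\Gamma_n(5)$. Then $(\lambda^\circ,\nu^\circ)$ is centred at $(x,y)$. Below, $(\lambda,\nu)$ ranges over a small product neighbourhood of $(\lambda^\circ,\nu^\circ)$, and $\kappa_\nu$ denotes the CGF of the law $\nu$ on $B_n$.

The CGF of $X_{\le n}$ is $K_\lambda(s,t)+\kappa_\nu(t)$. By \eqref{Profile}, $L'_\lambda(t)=\nabla_tK_\lambda(s_\lambda(t),t)$, and $L''_\lambda(t)$ is the Schur complement of the block $\nabla_s^2K_\lambda$ in $K_\lambda''$. Hence the saddlepoint at $(x,y)$ is $(s_\lambda(\hat t),\hat t)$, where $\hat t=\hat t(\lambda,\nu)$ solves
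\begin{equation}\label{that}
L'_\lambda(\hat t)+\kappa'_\nu(\hat t)=y .
\end{equation}
The logarithm of the saddlepoint approximation at $(x,y)$ is
\begin{equation}\label{G}
G(\lambda,\nu)=h_\lambda(\hat t)+L_\lambda(\hat t)+\kappa_\nu(\hat t)-\hat ty-\tfrac12\log\det(2\pi\Sigma),
\end{equation}
where
\[
\Sigma=L''_\lambda(\hat t)+\kappa''_\nu(\hat t),
\qquad
h_\lambda(t)=\ell_\lambda(0)-\tfrac12\log\det\bigl(2\pi\nabla_s^2K_\lambda(s_\lambda(t),t)\bigr).
\]
Note that $\Sigma$ is positive definite and that $h_\lambda(0)=\log\hat f^\lambda_X(x)$.

For $a\in B_n$, let a dot denote the derivative along $(1-u)\nu+u\delta_a$ at $u=0$. With $\omega=e^{ta-\kappa_\nu(t)}$, we have at fixed $t$
\[
\dot\kappa=\omega-1,\qquad
\dot\kappa'=\omega\,(a-\kappa_\nu'),\qquad
\dot\kappa''=\omega\,\bigl((a-\kappa_\nu')(a-\kappa_\nu')^T-\kappa_\nu''\bigr).
\]
By \eqref{that}, the derivative of $\hat t$ is $-\omega\,(a-\kappa'_\nu)^T\Sigma^{-1}$, evaluated at $\hat t$. The chain rule applied to \eqref{G} now gives
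\begin{equation}\label{Gdot}
1+\dot G=e^{\hat ta-\kappa_\nu(\hat t)}\,q_{\lambda,\nu}(a),
\qquad
q_{\lambda,\nu}(a)=-\tfrac12a^T\Sigma^{-1}a+(\text{an affine function of }a).
\end{equation}

By $\mathsf P(n)$, the function \eqref{Gdot} of $a\in B_n$ is the same for $(\lambda,\nu)$ as for $(\lambda^\circ,\nu)$. Restrict it to $a=je_{n,l}$ with $j=0,\dotsc,5$. It becomes $z^j$ times a non-zero quadratic in $j$, where $z=\exp(\hat te_{n,l})$. For distinct positive $z$ and $\tilde z$, the six sequences $j^iz^j$, $j^i\tilde z^j$ $(i=0,1,2)$ form a basis of solutions of a linear recurrence of order six. They are therefore linearly independent on $\{0,\dotsc,5\}$. So the values of $z$ for $\lambda$ and $\lambda^\circ$ coincide for each $l$, which means that
\begin{equation}\label{tSame}
\hat t(\lambda,\nu)=\hat t(\lambda^\circ,\nu).
\end{equation}

The law $\nu^\circ$ is interior to its simplex, and $\nu\mapsto\kappa_\nu'(0)$ is an affine map of full rank. By the implicit function theorem applied to \eqref{that}, every $t$ near $0$ equals $\hat t(\lambda^\circ,\nu)$ for some $\nu$ near $\nu^\circ$. Then \eqref{that} and \eqref{tSame} give $L'_\lambda(t)=y-\kappa'_\nu(t)=L'_{\lambda^\circ}(t)$. Since $L_\lambda(0)=0$ for all $\lambda$, property $\mathsf L(n)$ follows.

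Finally take $\nu=\nu^\circ$. By \eqref{tSame} we have $\hat t=0$ for all $\lambda$, so by $\mathsf L(n)$ the matrix $\Sigma$ does not depend on $\lambda$. Thus \eqref{G} reads $G(\lambda,\nu^\circ)=\log\hat f_X^\lambda(x)+\text{constant}$, which gives $\mathsf P(n-1)$.
\end{proof}

Property $\mathsf L(n)$ concerns accessible $x$ only, and these may form a discrete set, so we cannot differentiate in $x$. The following algebraic lemma takes the place of such differentiation.

Call a subset of a finite-dimensional affine space \emph{$D$-determining} if no non-zero polynomial of degree at most $D$ vanishes on it. This is a rank condition. Hence every $D$-determining set has a finite $D$-determining subset, and small perturbations of a finite $D$-determining set are again $D$-determining.

\begin{lemma}\label{L:Exponentials}
Let $\mathcal V$ be a vector space of dimension at most $r$, consisting of functions on a subset of $\R^{d_m}$ that contains $\Gamma_m(r)$. Let $v$ be a polynomial map of degree at most $n$ from an affine space to $\mathcal V$, and let $\{\lambda^i\}$ be $rn$-determining. Suppose that each $v(\lambda^i)$ is a non-zero multiple of an exponential $a\mapsto e^{\tau^ia}$. Then the $\tau^i$ have a common value $\tau$, and $v(\lambda)$ is a multiple of $a\mapsto e^{\tau a}$ for every $\lambda$.
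\end{lemma}

\begin{proof}
On $\Gamma_m(r)$, the values of $e^{\tau a}$ are the monomials $\prod_lz_l^{j_l}$, $0\le j_l\le r$, at the point $z=(e^{\tau e_{m,l}})_l$. Polynomials of degree at most $r$ can interpolate arbitrary values at $r+1$ distinct points. So any $r+1$ distinct exponentials are linearly independent on $\Gamma_m(r)$, and the $v(\lambda^i)$ lie on at most $r$ lines through the origin of $\mathcal V$.

Suppose that none of these lines contains the whole image of $v$. For each line, choose a linear functional that vanishes on the line but not on the image of $v$. The product of these functionals, composed with $v$, is a non-zero polynomial of degree at most $rn$ that vanishes at every $\lambda^i$. This is impossible, so one of the lines contains the image of $v$.
\end{proof}

\begin{lemma}\label{L:Forward}
Let $n\ge2$. If $\mathsf L(n)$ holds and $R_1,\dotsc,R_{n-1}$ satisfy the condition in \ref{a}, then so does $R_n$.
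\end{lemma}

\begin{proof}
\emph{Step 1: the law of the past.}
For $m<n$, write $K_{R_m(x)}(t)=\phi_m(t)+\sum_{l<m}g_{m,l}(t)x_l$. By \ref{O2} and Lemma~\ref{L:Domain}(i), the coefficients are analytic near $0$ and vanish at $0$. For small $s$, define $\bar T(s)=(\tau_1,\dotsc,\tau_{n-1})$ by the backward recursion
\[
\tau_l=s_l+\sum_{l<m<n}g_{m,l}(\tau_m).
\]
This triangular map is a diffeomorphism between neighbourhoods of $0$. Iterating \eqref{JointCGF} gives $K_a(s,0)=\sum_{m<n}(\phi_m(\tau_m)+\tau_ma_m)$, so that
\begin{equation}\label{Past}
M_a(s,0)=M_0(s,0)\,e^{\bar T(s)a}.
\end{equation}
On accessible histories, $\E R_m(x_{<m})$ is given by an affine function $\mu_m(x_{<m})$. Put $\beta_m(x)=x_m-\mu_m(x_{<m})$. Then $\beta=(\beta_m)_{m<n}$ is an invertible affine map, and
\begin{equation}\label{Means}
\E_\lambda X=x\quad\Longleftrightarrow\quad\lambda_m\text{ has mean }\beta_m(x)\text{ for all }m<n .
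\end{equation}

\emph{Step 2: a finite set of test laws.}
Fix a finite set $\cH\subset\cA_{n-1}$. By \ref{O1}, there are finite sets $F_m\subset S_m$ such that each point of $\cH$ lies in the support of $X$ under some deterministic immigration $a\in\prod_{m<n}F_m$. Set
\[
r=\prod_{m<n}(|F_m|+d_m+1).
\]
In the rest of the proof, ``determining'' means $rn$-determining.

Let $\cG$ be the set of $x\in\cA_{n-1}$ with $\beta_m(x)\in C_m$ for all $m<n$. This set is determining. Indeed, by \ref{O2}, after any admissible choice of $x_{<m}$ the admissible choices of $x_m$ include a translate of $\Gamma_m(rn)$. A polynomial in $x_m$ of degree at most $rn$ that vanishes on such a translate is zero. Apply this to the last block of variables, then to the resulting coefficients as polynomials in the preceding block, and so on.

Choose a finite determining set $\cG_0\subset\cG$, and let
\[
B_m=F_m\cup\{0,ke_{m,1},\dotsc,ke_{m,d_m}\}.
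\]
By \ref{O3} and \eqref{Means}, we can take $k$ so large that, for each $x\in\cG_0$, some $\lambda$ in the relative interior of $\cP(B)$ is centred at $x$. The essential point is that $\prod_m|B_m|\le r$, however large $k$ is.

Let $\Lambda$ be the set of $\lambda$ in the relative interior of $\cP(B)$ that are centred at a point of $\cG_0$. By \eqref{Means}, $\lambda\mapsto\E_\lambda X$ is a surjective affine map on the affine hull of $\cP(B)$. The set $\Lambda$ contains a non-empty relatively open part of the fibre over each point of $\cG_0$. A polynomial of degree at most $rn$ that vanishes on $\Lambda$ therefore vanishes on these entire fibres. Take affine coordinates $(x,w)$ with $x=\E_\lambda X$. For each fixed $w$ the polynomial vanishes for $x\in\cG_0$, and hence for all $x$. So $\Lambda$ is determining.

Choose a finite determining subset $\{\lambda^i\}\subset\Lambda$, with $\lambda^i$ centred at $x^i$. The points $x^i$ are affinely spanning, since otherwise a non-zero affine function of $\E_\lambda X$ would vanish at all the $\lambda^i$.

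\emph{Step 3: the joint MGF is exponential in the immigration.}
At $\theta=(s,t)=0$, the map $\lambda\mapsto\nabla_sK_\lambda(\theta)$ is the surjective affine map just considered. By the implicit function theorem, there are smooth maps $\theta\mapsto\lambda^i(\theta)\in\cP(B)$, defined near $0$, with
\begin{equation}\label{lambdai}
\lambda^i(0)=\lambda^i,\qquad \nabla_sK_\lambda(\theta)=x^i\quad\text{for }\lambda=\lambda^i(\theta).
\end{equation}
For small $\theta$, the set $\{\lambda^i(\theta)\}$ is still determining. Let $\sigma^i=\sigma^i(\theta)$ be the saddlepoint of $X$ alone at $x^i$, so that
\begin{equation}\label{sigmai}
\nabla_sK_\lambda(\sigma^i,0)=x^i\quad\text{for }\lambda=\lambda^i(\theta).
\end{equation}
It is smooth in $\theta$ and vanishes at $0$. Put $\tau^i=\bar T(\sigma^i)$. In the notation of \eqref{Profile}, with $x=x^i$ and $\lambda=\lambda^i(\theta)$, we have $s_\lambda(t)=s$ and $s_\lambda(0)=\sigma^i$.

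Apply $\mathsf L(n)$ at each of the finitely many base points $\lambda^i$, using the enlarged sets $\tilde B_m=B_m\cup\Gamma_m(r)$. For all small $\theta$, all $m<n$ and all $a\in\tilde B_m$, it shows that the derivative of $L_\lambda(t)$ at $\lambda=\lambda^i(\theta)$ vanishes when $\lambda_m$ is moved along $(1-u)\lambda_m+u\delta_a$. Write $\lambda[m,a]$ for $\lambda$ with $\lambda_m$ replaced by $\delta_a$. Since $s_\lambda(t)$ is a critical point in \eqref{Profile}, the derivative of $\ell_\lambda(t)$ is $M_{\lambda[m,a]}(\theta)/M_\lambda(\theta)-1$. The same formula at $(\sigma^i,0)$ gives the derivative of $\ell_\lambda(0)$. Hence, for $\lambda=\lambda^i(\theta)$,
\begin{equation}\label{Variation}
\frac{M_{\lambda[m,a]}(\theta)}{M_\lambda(\theta)}
=\frac{M_{\lambda[m,a]}(\sigma^i,0)}{M_\lambda(\sigma^i,0)}
=\frac{e^{\tau^i_ma}}{\sum_{a'}\lambda_m(a')e^{\tau^i_ma'}},
\qquad a\in\tilde B_m,
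\end{equation}
where the second equality uses \eqref{Past}.

Fix $\theta$ and $m$. For $\lambda$ in the affine hull of $\cP(B)$, let $v(\lambda)$ be the function $a\mapsto M_{\lambda[m,a]}(\theta)$ on $\tilde B_m$. The map $v$ is polynomial of degree at most $n-2$. Its values lie in the span of the $\prod_{l\ne m}|B_l|\le r$ functions obtained when the other $\lambda_l$ are point masses. By \eqref{Variation} and Lemma~\ref{L:Exponentials}, $\tau^i_m$ does not depend on $i$, and every $v(\lambda)$ is a multiple of the corresponding exponential.

This holds for each $m$. So the $\tau^i$ coincide, and hence the $\sigma^i$ have a common value $\sigma(\theta)$. Taking $\lambda$ to consist of point masses, and changing one of them at a time, we obtain
\[
M_a(\theta)=M_0(\theta)\,e^{\bar T(\sigma(\theta))a},\qquad a\in\prod_{m<n}B_m .
\]
Compare this with \eqref{Past} and mix over $a$. With $c(\theta)=K_0(\theta)-K_0(\sigma(\theta),0)$, the result is
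\begin{equation}\label{Reparam}
K_\lambda(\theta)=c(\theta)+K_\lambda(\sigma(\theta),0)
\qquad\text{for all }\lambda\in\cP(B)\text{ and all small }\theta .
\end{equation}

\emph{Step 4: $\sigma$ is a translation in $s$.}
Differentiate \eqref{Reparam} in $s$ with $\lambda$ held fixed, and then set $\lambda=\lambda^i(\theta)$. By \eqref{lambdai} and \eqref{sigmai},
\[
x^i=\nabla_sc(\theta)+\nabla_s\sigma(\theta)\,x^i\qquad\text{for all }i,
\]
where $\nabla_s\sigma$ is the Jacobian matrix with rows indexed by the entries of $s$. The $x^i$ are affinely spanning, so $\nabla_sc=0$ and $\nabla_s\sigma=I$. Thus $c(s,t)=\phi(t)$ and $\sigma(s,t)=s+g(t)$ for some smooth functions $\phi,g$, for $s$ near $0$ and $t$ in an open ball $V$ about $0$.

Fix $\lambda$ in the relative interior of $\cP(B)$. Equation \eqref{Reparam} now says that
\[
\E_\lambda\bigl(e^{sX}M_{R_n(X)}(t)\bigr)=\E_\lambda\bigl(e^{sX}e^{\phi(t)+g(t)X}\bigr),
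\]
where $M_{R_n(X)}$ means $M_{R_n(x)}$ evaluated at $x=X$. By uniqueness of Laplace transforms, for each $t\in V$ we have
\begin{equation}\label{Conclusion}
K_{R_n(x)}(t)=\phi(t)+g(t)x
\end{equation}
for almost every value $x$ of $X$. Using a countable dense set of $t$ and convexity, we can choose the exceptional set independently of $t\in V$.

\emph{Step 5: all accessible histories.}
Any point $x$ in the support of $X$ is a limit of points $x^{(j)}$ at which \eqref{Conclusion} holds on $V$. The $R_n(x^{(j)})$ converge weakly to $R_n(x)$. For $t\in V$, their MGFs are bounded at $(1+\delta)t$ for small $\delta>0$, so the variables $\exp(tR_n(x^{(j)}))$ are uniformly integrable. Hence \eqref{Conclusion} holds on the whole support of $X$, which contains $\cH$.

We have shown that, for every finite $\cH\subset\cA_{n-1}$, the family $(R_n(x))_{x\in\cH}$ satisfies \eqref{Affine} on some neighbourhood of $0$. It remains to remove the dependence on $\cH$. Fix an affine basis $\{z_j\}\subset\cA_{n-1}$. Then $U=\bigcap_j\Theta_{R_n(z_j)}$ is a neighbourhood of $0$, and requiring \eqref{Conclusion} at the $z_j$ determines $\phi$ and $g$ on $U$. For any $x\in\cA_{n-1}$, Lemma~\ref{L:Domain}(i) applied to $\cH=\{z_j\}\cup\{x\}$ shows that \eqref{Conclusion} holds on all of $U$ with these $\phi$ and $g$.
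\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Char}]
Assume \ref{a}. Since $K_{Q_n(x)}=K_{\xi_n}+K_{R_n(x)}$, observation \ref{O1} shows that each process in \ref{b} is affine with history sets $\cH_n=\cA_{n-1}$. So \ref{b} follows from Theorem~\ref{T:Factor}. Clearly \ref{b} implies \ref{c}. Also \ref{c} implies \ref{d}, because $\hat f_{Q_n(x_{<n})}(x_n)$ depends on the immigration only through $\lambda_n$.

Assume \ref{d}, and use its value of $\epsilon$ above. For $\lambda\in\cP(B)$ near a centred $\lambda^\circ$, the laws $\lambda_m$ are $\epsilon$-rare and the approximation is defined. Taking logarithms of absolute values in \eqref{AnyProduct} therefore gives $\mathsf P(N)$. Repeated use of Lemma~\ref{L:Backward} gives $\mathsf L(N),\mathsf L(N-1),\dotsc,\mathsf L(2)$. The condition in \ref{a} holds for $R_1$, which has no history and has $0\in\Theta_{R_1}$. Lemma~\ref{L:Forward} then gives it for $R_2,\dotsc,R_N$ in turn.
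\end{proof}

\end{document}
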